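# Elimination Voting Games with Private Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voting by sequential elimination has been analysed as a game between perfectly rational voters who know each other's rankings. We drop both assumptions. Rankings are private and drawn from the impartial culture, and we ask what gain in expected Borda score, relative to a random candidate, a voter can guarantee whatever the others do. For every elimination sequence, sincere play is an equilibrium, and no equilibrium is worse for any voter. Round-robin elimination has the best average guarantee of all deterministic turn-based games, up to a constant factor. Our main result determines the best guarantee over all finite games, asymptotically. With $m\to\infty$ candidates and $n=m^\alpha$ voters, $0\le\alpha\le1$, a game in which voters eliminate *lotteries* guarantees each of them a fraction $\sqrt{1-\alpha}-o(1)$ of the optimal gain. No finite game guarantees an asymptotically larger fraction on average, even with secret ballots and chance moves. For $n=m^{o(1)}$, every equilibrium of our game is therefore asymptotically optimal.

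## 1 Introduction

A small group facing a long list of candidates can decide without a ballot box: its members take turns crossing out names until one is left. Bouveret et al. [3] studied this protocol for sincere voters, and Pavloff, Cazenave and Lang [17] studied it as a game. In the latter paper, the subgame-perfect outcome is the sincere outcome of the reversed sequence, and the worst-case price of anarchy for the Borda score is of order $n$.

As [17] points out in its conclusion, this analysis needs every voter to know all rankings and to count on the others being perfectly rational. Without these assumptions, two questions arise:

1. What happens in a sequential elimination game when each voter knows only her own ranking?
2. How much can any voting game promise to a voter who assumes nothing about how the others behave, and how does this compare with the optimal outcome?

We work under the impartial culture, and the *gain* of a voter is her expected Borda score, rescaled so that a random candidate gives 0. A strategy *guarantees* a gain if it achieves it against all behaviour of the other voters. They may collude and watch her moves, but they do not see her ranking. A guarantee is in particular a lower bound on her gain in every equilibrium.

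Question 1 has an exact answer for the worst equilibrium (Theorem 1). The gain of a sincere voter does not depend on what the others do, and sincere play is an equilibrium. So equilibrium play never leaves a voter worse off than sincere play. However, the sincere gains add up to at most $\log m$, whereas the optimal total is of order $\sqrt{n\log m}$ when $n\gg\log m$. The guarantees of every deterministic turn-based game have the same defect (Theorem 2).

For Question 2 we allow all finite games. Put $\alpha=\log n/\log m$. As $m\to\infty$, uniformly in $n$,

$$
\frac{\text{best gain that a game can guarantee to every voter}}{\text{average gain from electing the Borda winner}}=\sqrt{\max(1-\alpha,0)}+o(1).
$$

The lower bound (Theorem 3) comes from a public elimination game in which each voter moves once and the only chance move is the final draw. The upper bound (Theorem 4) also covers games with a trusted centre and secret messages. For large electorates with $n=m^{o(1)}$, the construction extends to correlated preferences made of a known component and independent private shocks (Theorem 5).

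Section 2 discusses related work. Section 3 treats sequential elimination with private rankings. Section 4 studies deterministic games, the elimination of lotteries, and arbitrary games. Section 5 turns to correlated preferences, and Section 6 concludes. Two lemmas are proved in the appendices.

## 2 Related work

Voting by veto goes back to Mueller [16], and its solution under complete information to Moulin [15]. Our starting points are [17] and [3]. The latter already computes expected Borda scores of sincere elimination under the impartial culture. What Theorem 1 adds is that these values hold against arbitrary opponents and describe the worst equilibrium.

Majumdar and Sen [13] show that sincere voting is an equilibrium of a large class of simultaneous rules under uniform priors. Such results do not constrain the other equilibria. Kavner and Xia [11] study the average welfare reached by iterative plurality voting.

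Bogomolnaia, Holzman and Moulin [1] study guarantees in voting that hold for each ranking separately, and hence against opponents who know the ranking. Guarantees in expectation over a private type are known to be compatible with efficiency when money is available [4]. They are also compatible with approximate efficiency when many decisions are linked [8], building on [10]. We have a single decision and no money, and we know of no earlier determination of the optimal guarantee in this setting.

Three ideas in the proofs come from elsewhere. The product inequality in Theorem 2 is an argument of Goldreich, Goldwasser and Linial [9]. Moving a fractional solution while keeping a list of linear forms fixed is standard in discrepancy theory [12]. The posterior computation in Theorem 4 is in the spirit of Tweedie's formula for selection bias [7].

## 3 Equilibria in elimination games with private rankings

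There are $n$ voters and a set $C$ of $m\ge2$ candidates. The rankings $V_1,\dots,V_n$ are independent and uniform, and voter $i$ sees only $V_i$. If $r(c,V_i)$ is the rank of $c$, with 1 the best, her *score* for $c$ is

$$x_i(c)=1-\frac{2\,r(c,V_i)}{m+1}.$$

This is an increasing affine function of the Borda score, with mean zero. Her *gain* is $\mathbb E\,x_i(w)$, where $w$ is the winner. Logarithms are natural.

A *game* gives each voter a finite set of plans and maps each profile of plans to a lottery over $C$. This covers finite extensive forms, with or without secret moves and chance. A *strategy* maps a voter's ranking to a distribution over her plans. It *guarantees* $g$ if her gain is at least $g$ against every profile of plans of the others. We write $g_i$ for the largest guarantee of voter $i$.

An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed. Since a voter can always switch to her guaranteeing strategy, her gain in any equilibrium is at least $g_i$. The same holds in coarse correlated equilibria, taken as distributions over strategy profiles.

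We generate $V_i$ by sorting independent variables $U_i(c)$, uniform on $[-1,1]$. Then $\mathbb E[U_i(c)\mid V_i]=x_i(c)$. As play depends on $U_i$ only through $V_i$,

$$\mathbb E\,x_i(w)=\mathbb E\,U_i(w).\tag{1}$$

In the *sequential elimination game* with sequence $\pi=(\pi(1),\dots,\pi(m-1))$, voter $\pi(t)$ publicly removes a remaining candidate at step $t$. She is *sincere* if she always removes the one she likes least. Let

$$a_i=\prod_{t:\,\pi(t)=i}\frac{m-t+1}{m-t+2},\qquad\text{so that}\qquad\prod_{i=1}^n a_i=\frac2{m+1}.$$

**Theorem 1.** *For every sequence $\pi$, a sincere voter $i$ has gain exactly $1-a_i$, whatever the plans of the others. Sincere play by all voters is an equilibrium. Hence $g_i=1-a_i$, and no equilibrium gives any voter a lower gain than the sincere one.*

*Proof.* Fix the plans of the others. Let $z$ be the $U_i$-value of the last candidate removed by $i$, with $z=-1$ initially. We maintain the following invariant: given the history and the values of the candidates removed by $i$, the $U_i$-values of the remaining candidates are independent and uniform on $[z,1]$.

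A move by another voter is a function of the history, so it preserves the invariant. A move by $i$, with $k$ candidates left, removes the minimum of $k$ such variables. It preserves the invariant and multiplies $1-z$ by $k/(k+1)$ in conditional expectation. At the end $\mathbb E(1-z)=2a_i$, and the winner's value is uniform on $[z,1]$. By (1), the gain is $1-a_i$.

Now let all voters except $i$ be sincere. The event that a given history occurs is an intersection of one event per voter, so the rankings remain independent given the history. By the invariant, each of the others removes a uniformly random remaining candidate from the point of view of $i$.

Thus $i$ faces a one-player problem whose state is the remaining set. Say that $A'$ dominates $A$ if some bijection from $A$ to $A'$ sends each candidate to one she likes at least as much. By induction on $|A|$, matching removals through the bijection, her optimal value at $A'$ is at least her optimal value at $A$. Removing her worst candidate leaves a set that dominates the result of any other removal. So sincere play is a best response. ∎

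**Example 1.** Let $m=5$ and $\pi=(1,2,3,1)$. Then $(a_1,a_2,a_3)=(5/9,\,4/5,\,3/4)$. In every equilibrium, the expected rank of the winner is at most $5/3$ for voter 1, $12/5$ for voter 2 and $9/4$ for voter 3.

## 4 Social welfare under worst-case behaviour

Our benchmark is the average gain from electing the Borda winner:

$$W=\mathbb E\max_{c\in C}\frac1n\sum_i x_i(c).$$

No game has average guarantee above $W$. The *price of anarchy* of a game is $W$ divided by the least average gain of an equilibrium. This is more demanding than the ratio of expected Borda scores, because the score of a random candidate has been subtracted from both terms.

To estimate $W$, let

$$\psi(\theta)=\log\mathbb E\,e^{\theta U_i(c)}=\log\frac{\sinh\theta}{\theta},\qquad I(\theta)=\theta\psi'(\theta)-\psi(\theta),\qquad J(h)=\inf_{\theta>0}\frac{h+\psi(\theta)}{\theta}.$$

We use the following elementary properties:

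- $I$ increases from $0$ to $\infty$ on $[0,\infty)$, and $J(I(\theta))=\psi'(\theta)$.
- By Euler's product, $\psi'(\theta)/\theta=\sum_{k\ge1}2/(\theta^2+\pi^2k^2)$. This is decreasing in $\theta>0$, and $\psi(\theta)\le\theta^2/6$.
- $J$ is concave and increases from $0$ to $1$. Also $J(h)\le\sqrt{2h/3}$, and the ratio of the two sides tends to 1 as $h\to0$.

Throughout, we write

$$J^*=J\Big(\frac{\log m}{n}\Big),\qquad \alpha=\frac{\log n}{\log m},\qquad R=\sqrt{\max(1-\alpha,0)}.$$

The next lemma collects standard estimates. Appendix A gives the details.

**Lemma 1.**

1. *If $\xi_1,\dots,\xi_n$ are independent random vectors in $\mathbb R^C$, then*
$$\mathbb E\max_c\sum_i\big(\xi_i(c)-\mathbb E\xi_i(c)\big)\le\Big(8\log m\sum_i\mathbb E\|\xi_i\|_\infty^2\Big)^{1/2}.$$
2. $\mathbb E\|U_i-x_i\|_\infty^2=O(1/m)$.
3. *$W\le J^*$. If $m\to\infty$ and $n/\log m\to\infty$, then $W=(1+o(1))\sqrt{2\log m/(3n)}$.*

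### 4.1 Deterministic turn-based games

With few voters, sequential elimination does well even when outcomes are measured by their rank.

**Corollary 1.** *Fix $n\ge2$. For all large $m$ there is a sequence such that, in every equilibrium, the expected average rank of the winner is less than twice that of the Borda winner.*

*Proof.* Let $k_j=\lfloor2((m+1)/2)^{1-j/n}\rfloor-1$. Voter $j$ takes consecutive turns that reduce the number of candidates from $k_{j-1}$ to $k_j$. Then $a_j=(k_j+1)/(k_{j-1}+1)=(1+o(1))(2/m)^{1/n}$.

Using $\psi(\theta)\le\theta-\log(2\theta)$ at $2\theta=e\,m^{1/n}$ gives $1-W\ge1-J^*\ge(2/e)m^{-1/n}$. Ranks are proportional to $1-x_i$, so their ratio is at most $e\,2^{1/n-1}+o(1)<2$. ∎

With more voters this breaks down. The sincere gains satisfy $\sum_i(1-a_i)\le\sum_i\log(1/a_i)\le\log m$. So when $m\to\infty$ and $n/\log m\to\infty$, every sequence has price of anarchy at least $(1-o(1))\sqrt{2n/(3\log m)}$.

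Call a game *deterministic turn-based* if it is a finite tree in which one voter moves at a time, all moves are public, there are no chance moves, and each leaf names a candidate. Voters may still randomize.

**Theorem 2.** *In every deterministic turn-based game, $\frac1n\sum_i g_i\le1-m^{-2/n}$. Round-robin elimination has average guarantee at least one seventh of this bound.*

*Proof.* Fix strategies that attain the guarantees. Once averaged over her ranking, the strategy of each voter is equivalent to a behaviour strategy on the tree.

For a candidate $c$ and a node $v$, let $P(v)$ be the probability that $c$ wins from $v$ when everyone follows these behaviour strategies. Let $f_i(v)$ be the largest probability with which the others can make $c$ win from $v$ when $i$ follows hers.

We claim that $P(v)\le\prod_i f_i(v)$. This is clear at a leaf. At a node of voter $j$, the numbers $P$ and $f_j$ are averages over the children with the same weights, while each other $f_i$ is a maximum over the children. The claim follows by induction.

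Choose $c$ with $P\ge1/m$ at the root, and write $f_i$ for the values there. Let the opponents of $i$ make $c$ win with probability $f_i$. On an event of that probability, the integral of $U_i(c)$ is at most $f_i(1-f_i)$. By (1),

$$g_i\le f_i(1-f_i)+(1-f_i)=1-f_i^2 .$$

Hence $\prod_i(1-g_i)\ge m^{-2}$, and the AM–GM inequality gives the bound.

For round robin, put $\ell_i=\log(1/a_i)$ and $h=\log m/n$. The average $\bar\ell$ is at least $h/2$, since $(m+1)/2\ge\sqrt m$. The terms $\log\frac{k+1}{k}$, $2\le k\le m$, are monotone, below $1/2$ and dealt out cyclically, so $\ell_i\le\bar\ell+1/2$. As $1-e^{-\ell}\ge\ell/(1+\ell)$, the average guarantee is at least

$$\frac{\bar\ell}{3/2+\bar\ell}\ge\frac h{3+h}\ge\frac{\min(1,2h)}7\ge\frac{1-m^{-2/n}}7 .\qquad∎$$

### 4.2 Eliminating lotteries

Removing a small fraction $\delta$ of the candidates brings a gain of about $\delta$ and reduces the entropy of the uniform lottery by about $\delta$. Slightly reweighting all candidates brings the same gain for an entropy cost of order $\delta^2$. This suggests eliminating lotteries.

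The *lottery elimination game* has parameters $q>1$ and $h\ge0$. For a lottery $p$, let $\Phi(p)=\sum_c p_c^q$, and define the caps

$$B_j=m^{1-q}e^{(q-1)jh}.$$

Initially the set $K_0$ contains all lotteries, and $p^0$ is uniform. For $j=1,\dots,n$:

1. Voter $j$ publicly announces a ranking. Let $y_j$ be its score vector.
2. The lottery $p^j$ maximizes $\langle y_j,p\rangle$ over all $p\in K_{j-1}$ with $\Phi(p)\le B_j$, ties being broken by a fixed rule.
3. All lotteries that are worse according to $y_j$ are eliminated: $K_j=\{p\in K_{j-1}:\langle y_j,p\rangle\ge\langle y_j,p^j\rangle\}$.

The winner is drawn from $p^n$. Step 2 is a convex program, and $p^{j-1}$ is feasible for it. A voter is *sincere* if she announces her true ranking.

**Theorem 3.** *For every $\varepsilon>0$ there is $m_0$ such that, for all $m\ge m_0$ and all $n$, the parameters can be chosen so that sincere play guarantees each voter at least $\max(R-\varepsilon,0)\,J^*$. This remains true if $K_0$ is restricted by up to $n$ linear equations satisfied by $p^0$.*

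**Corollary 2.** *If $m\to\infty$ and $\alpha$ stays bounded away from 1 from below, the price of anarchy of this game is at most $1/\sqrt{1-\alpha}+o(1)$. In particular, it tends to 1 when $n=m^{o(1)}$.*

The difficulty is that a voter must reweight the lottery without violating any earlier constraint, and those constraints may have been chosen to obstruct her. The next lemma, proved in Appendix B, shows that she needs to give up very little of her reweighting.

**Lemma 2.** *Let $D\subseteq C$, let $p_c\ge0$ satisfy $\sum_{c\in D}p_c^2\le1/k$, and let $H\subseteq\mathbb R^D$ be a subspace of dimension at most $d$. Let $(\varphi_c)_{c\in D}$ be i.i.d. with mean zero and $|\varphi_c|\le\beta$, where $\beta>0$. Suppose that, for some $\kappa\ge1$, each of the events $\varphi_c\ge\beta/\kappa$ and $\varphi_c\le-\beta/\kappa$ has probability at least $1/\kappa$. Let $Y$ be the minimum of $\sum_{c\in D}p_c(1-t_c)$ over all $t\in[0,1]^D$ such that*

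$$\sum_{c\in D}p_ct_c\varphi_cv_c=0\quad\text{for all }v\in H.$$

*Then $\mathbb EY\le2(1+\kappa^2)\sqrt{2(d+1)\log(m+1)/k}$.*

*Proof of Theorem 3.* Fix a sincere voter $j$ and the plans of the others. Then $y_1,\dots,y_{j-1}$ and $p=p^{j-1}$ are fixed. Since $p^n\in K_j$, her gain is at least $\mathbb E\langle x_j,p^j\rangle\ge\mathbb E\langle x_j,p\rangle=0$.

Fix a small $\eta>0$ with $3\eta<\varepsilon^2$. If $\alpha>1-3\eta$, then $R<\varepsilon$ and we are done. Otherwise set

$$q=1+\eta,\qquad h=(1-\alpha-2\eta)\frac{\log m}n,\qquad k=nm^\eta .$$

Below, $o(1)$ refers to $m\to\infty$ with $\eta$ fixed, uniformly in $n$, $j$ and the plans. We construct a lottery $p'$ that is feasible in step 2 and good for $j$.

*Light candidates.* Let $D=\{c:p_c\le1/k\}$. Since $\Phi(p)\le B_n=(km^\eta)^{-\eta}$,

$$\sum_{c\notin D}p_c\le k^\eta\,\Phi(p)\le m^{-\eta^2}.\tag{2}$$

*The reweighting.* Define $\theta>0$ by $I(q\theta)=\min(h/q,1/\eta)$, and put

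$$\varphi_c=e^{\theta U_j(c)-\psi(\theta)}-1,\qquad\rho(z)=(1+z)^q-1-qz,\qquad\bar\rho=\mathbb E\rho(\varphi_c).$$

Then $\varphi_c>-1$, $\mathbb E\varphi_c=0$ and $\mathbb E[\varphi_cU_j(c)]=\psi'(\theta)$. Let $\beta=\sup|\varphi_c|$.

The parameter $\theta$ is bounded in terms of $\eta$, and $\varphi_c/\theta\to U_j(c)$ uniformly as $\theta\to0$. On compact subsets of $(-1,\infty)$, the function $\rho(z)$ is comparable to $z^2$. By compactness there is $\kappa=\kappa(\eta)$ for which the hypothesis of Lemma 2 holds, together with

$$\beta\le\kappa\psi'(\theta),\qquad0\le\rho(\varphi_c)\le\kappa\bar\rho .$$

Let $H$ be spanned by the restrictions to $D$ of the all-ones vector, the vector $(p_c^\eta)_c$, the vectors $y_1,\dots,y_{j-1}$, and the coefficient vectors of any equations imposed on $K_0$. Its dimension is at most $2n+1$. Take a minimizer $t$ in Lemma 2, which gives $\mathbb EY=o(1)$. Define

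$$p'_c=p_c(1+t_c\varphi_c)\quad(c\in D),\qquad p'_c=p_c\quad(c\notin D).$$

By the choice of $H$, the vector $p'$ is a lottery and belongs to $K_{j-1}$.

*The cap.* The first-order term of $\Phi(p')-\Phi(p)$ vanishes, because $(p_c^\eta)_c\in H$. Also $\rho(t_c\varphi_c)\le\rho(\varphi_c)$ by convexity. Hence

$$\Phi(p')\le B_{j-1}+X,\qquad X=\sum_{c\in D}p_c^q\rho(\varphi_c).$$

We have $\mathbb EX\le\bar\rho B_{j-1}$ and $\operatorname{Var}X\le\kappa^2\bar\rho^2k^{-q}B_{j-1}$. Moreover $k^{-q}\le m^{-\eta-\eta^2}\le m^{-\eta^2}B_{j-1}$. By Chebyshev's inequality, the event $\mathcal F=\{X>q\bar\rho B_{j-1}\}$ has probability at most $\kappa^2\eta^{-2}m^{-\eta^2}=o(1)$.

Convexity gives $\psi(\theta)\ge\psi(q\theta)-\eta\theta\psi'(q\theta)$, and therefore

$$\log(1+\bar\rho)=\psi(q\theta)-q\psi(\theta)\le\eta I(q\theta)\le\eta h/q .$$

So $1+q\bar\rho\le(1+\bar\rho)^q\le e^{\eta h}$. Outside $\mathcal F$ we get $\Phi(p')\le B_j$. On $\mathcal F$, redefine $p'=p$. Now $p'$ is always feasible.

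*The gain.* We have $\mathbb E\langle U_j,p\rangle=0$. Using (2),

$$\mathbb E\langle U_j,p'\rangle\ge\psi'(\theta)\sum_{c\in D}p_c-\beta\,\mathbb EY-\beta\Pr(\mathcal F)=(1-o(1))\,\psi'(\theta).$$

Since $\psi'(\theta)/\theta$ is decreasing, $\psi'(\theta)\ge\psi'(q\theta)/q=J(\min(h/q,1/\eta))/q$. As $h\ge\eta\log m/m$, this shows that $m^{-1/2}=o(\psi'(\theta))$.

By optimality of $p^j$, we have $\langle x_j,p^j\rangle\ge\langle U_j,p'\rangle-\|U_j-x_j\|_\infty$. By Lemma 1(2), the gain of $j$ is therefore at least

$$(1-o(1))\,\frac1q\,J\big(\min(h/q,1/\eta)\big).$$

We compare this with $J^*$, up to factors $1-o(1)$:

- If $h/q\ge1/\eta$, the ratio is at least $J(1/\eta)/q$.
- If $h/q<1/\eta$ and $\alpha\le\eta$, it is at least $(1-3\eta)/q^2$, by concavity of $J$.
- If $\alpha>\eta$, then $\log m/n\to0$ and the ratio is $\sqrt{1-\alpha-2\eta}\,/q^{3/2}$.

For $\eta$ small and then $m$ large, each of these is at least $R-\varepsilon$. ∎

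### 4.3 A matching bound for all games

The factor $R$ in Theorem 3 appears because the lottery must stay spread over more candidates than there are constraints. One might hope to avoid this loss by keeping the ballots secret. The next theorem shows that this is impossible.

**Theorem 4.** *Let $n\ge8$, $m\ge3$ and $\delta=\min\{1/2,\ n/(m\log m)\}$. In every game,*

$$\frac1n\sum_ig_i\le\sqrt{\frac{2\log(1/\delta)}{3n}}+O\Big(\frac1{\sqrt n}\Big),\tag{3}$$

*with an absolute implied constant. Consequently, for every $\varepsilon>0$, all large $m$ and all $n$, no game has average guarantee above $(R+\varepsilon)W$.*

The opponents of a voter will act as if a few random candidates were slightly popular. These decoys outnumber the candidates whose total score is exceptionally high by chance, and the game cannot tell the two kinds apart.

*Proof.* Fix strategies that attain the guarantees. For $U=(U_1,\dots,U_n)$, let $F(U)$ be the expected lottery when each voter $i$ uses her strategy with the ranking induced by $U_i$.

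*The decoys.* Put $\lambda=\sqrt n$. Draw $\theta_c$ independently for each candidate: it is $0$ with probability $1-\delta$, and otherwise exponential with rate $\lambda$. Given $\theta$, draw $U_1,\dots,U_n$ independently with density

$$L_\theta(u)=\exp\sum_c\big(\theta_cu(c)-\psi(\theta_c)\big)$$

relative to the uniform law on $[-1,1]^C$. All expectations in the proof of (3) refer to this experiment. Write $L_i=L_\theta(U_i)$.

Weighting by $1/L_i$ makes $U_i$ uniform and independent of the other vectors. So the guarantee of $i$ and (1) give $g_i\le\mathbb E\langle U_i/L_i,F(U)\rangle$. Summing over voters,

$$\sum_ig_i\le\mathbb E\langle Z,F(U)\rangle+\mathbb E\langle Z',F(U)\rangle,\tag{4}$$

where

$$Z(c)=\sum_i\big(U_i(c)-\psi'(\theta_c)\big),\qquad Z'(c)=\sum_i\big((1/L_i-1)U_i(c)+\psi'(\theta_c)\big).$$

*The term $Z'$.* Given $\theta$, the vectors $\xi_i=(1/L_i-1)U_i$ are independent, and $\xi_i(c)$ has mean $-\psi'(\theta_c)$. Also

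$$\mathbb E\big[(1/L_i-1)^2\mid\theta\big]=\prod_ce^{2\psi(\theta_c)}-1\le\prod_c\cosh(2\theta_c)-1 .$$

We have $\mathbb E\cosh(2\theta_c)=1+4\delta/(n-4)\le1+8\delta/n$. Therefore $\mathbb E\|\xi_i\|_\infty^2\le e^{8/\log m}-1=O(1/\log m)$. Apply Lemma 1(1) conditionally on $\theta$, and then Jensen's inequality:

$$\mathbb E\langle Z',F(U)\rangle\le\mathbb E\max_cZ'(c)=O(\sqrt n).\tag{5}$$

*The term $Z$.* Since $F(U)$ is a lottery that depends only on $U$, it suffices to bound $\mathbb E[Z(c)\mid U]$ for every $c$ and $U$. Put

$$S=\sum_iU_i(c),\qquad\ell(\tau)=e^{\tau S-n\psi(\tau)},\qquad A=\int_0^\infty\lambda e^{-\lambda\tau}\ell(\tau)\,d\tau .$$

The variables attached to different candidates are independent, and $(S-n\psi'(\tau))\ell(\tau)=\ell'(\tau)$. So Bayes' rule gives

$$\mathbb E[Z(c)\mid U]=\frac{(1-\delta)S+\delta\int_0^\infty\lambda e^{-\lambda\tau}\ell'(\tau)\,d\tau}{1-\delta+\delta A}.$$

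As $S\le n$, the function $\ell$ grows at most polynomially. Integration by parts shows that the integral equals $\lambda A-\lambda$. Hence

$$\mathbb E[Z(c)\mid U]\le\lambda+\frac{\max(S,0)}{1+\delta A}.\tag{6}$$

Write $S=s\sqrt n$ and $s_0=1+\sqrt{(2/3)\log(1/\delta)}$. For $s\ge1$, the bound $\psi(\tau)\le\tau^2/6$ gives

$$A\ge\int_0^\infty e^{(s-1)z-z^2/6}\,dz\ge e^{3(s-1)^2/2}.$$

If $s=s_0+v$ with $v\ge0$, then $\delta A\ge e^{3v^2/2}$, and so $s/(1+\delta A)\le s_0+1$. If $s<s_0$, then $\max(s,0)/(1+\delta A)\le s_0$. By (6), $\mathbb E[Z(c)\mid U]\le(s_0+2)\sqrt n$ in all cases. Together with (4) and (5), this proves (3).

For the last statement, if $\alpha\le\varepsilon$ then $R+\varepsilon\ge1$ and there is nothing to prove. Otherwise $n\ge m^\varepsilon$, and Lemma 1(3) applies. Since $\log(1/\delta)\le R^2\log m+\log\log m+\log2$, the right side of (3) is at most $(R+o(1))W$. ∎

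*Remark.* Theorems 2 and 4 bound guarantees. They do not rule out games whose equilibria do better because each voter can rely on the rationality of the others.

## 5 Correlated preferences

The impartial culture has no common tastes and no factions. To allow both, let voter $i$ have utility

$$u_i(c)=b_i(c)+U_i(c).$$

The vectors $b_i\in\mathbb R^C$ are arbitrary and known to everyone, including the designer. The shocks $U_i(c)$ are private, independent and uniform on $[-1,1]$. Guarantees now refer to expected utility.

**Theorem 5.** *For every $\varepsilon>0$ there is $M$ such that the following holds whenever $n\ge M$ and $m\ge n^M$. For all $b_1,\dots,b_n$, there is a lottery elimination game, on a subset of the candidates and with $K_0$ restricted by linear equations, whose average guarantee is at least*

$$\mathbb E\max_c\frac1n\sum_iu_i(c)-\varepsilon J^*.$$

*The same bound therefore holds for the average utility in every equilibrium.*

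*Proof.* Assume $\varepsilon<1$ and put $\eta=\varepsilon/4$. Number the candidates $1,\dots,m$ so that $A_c=\frac1n\sum_ib_i(c)$ is nonincreasing. Let $\ell$ maximize $A_\ell+J(\log\ell/n)$, and call the maximum $\Lambda$.

Chernoff's bound gives $\Pr\big(\frac1n\sum_iU_i(c)>J(h)\big)\le e^{-nh}$. Apply it with $h=((1+\eta)\log c+t)/n$, for $t>0$. By concavity, $J(h)\le(1+\eta)J(\log c/n)+\sqrt{t/n}$. By a union bound, the optimal average utility exceeds $\Lambda+\eta J^*+\sqrt{t/n}$ with probability at most $(1+1/\eta)e^{-t}$. Its expectation is thus at most

$$\Lambda+\eta J^*+O_\eta(n^{-1/2}).$$

Play the game on candidates $1,\dots,\ell$, with $K_0$ restricted by $\langle b_i,p\rangle=\langle b_i,p^0\rangle$ for all $i$. The known components then contribute at least $A_\ell$ on average, whatever is played. Let each voter announce the ranking of her shocks.

If $\ell\ge n^{1/\eta}$ and $M$ is large, Theorem 3 guarantees her a further $(1-2\eta)J(\log\ell/n)$. Otherwise she is guaranteed a further $0$, and $J(\log\ell/n)\le\sqrt{\log n/(\eta n)}$. The total loss is at most $3\eta J^*+O_\eta(\sqrt{\log n/n})$.

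Finally, $J^*$ is at least an absolute constant times $\min(1,\sqrt{M\log n/n})$. So the last term is at most $\eta J^*$ when $M$ is large. ∎

## 6 Conclusion

We have studied elimination games without complete knowledge and without assumptions on how other voters behave. For private rankings under the impartial culture, the findings are:

1. Sincere play is an equilibrium of every sequential elimination game, and no equilibrium is worse for any voter.
2. Round-robin elimination has the best average guarantee among deterministic turn-based games, within a factor of 7.
3. As $m\to\infty$, the best guarantee over all finite games is a fraction $\sqrt{\max(1-\log n/\log m,\,0)}+o(1)$ of the optimal gain, and eliminating lotteries attains it.
4. As $m\to\infty$, an asymptotically optimal gain can thus be guaranteed to every voter exactly when $n=m^{o(1)}$.

The lottery game asks each voter for a full ranking, and we do not know how far this communication can be reduced. The order of the best guarantee for $n\ge m$ also remains open, as does the case of correlations that the designer does not know.

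## Appendices

Both appendices use two standard inequalities [2], in which the $\sigma_i$ are independent uniform signs.

- *Symmetrization.* For independent processes $\xi_i$, we have $\mathbb E\sup_v\sum_i(\xi_i(v)-\mathbb E\xi_i(v))\le2\,\mathbb E\sup_v\sum_i\sigma_i\xi_i(v)$.
- *Maximal inequality.* For a finite set $T$ of vectors of Euclidean norm at most $r$, we have $\mathbb E\max_{z\in T}\langle\sigma,z\rangle\le r\sqrt{2\log|T|}$.

### A Proof of Lemma 1

For part 1, symmetrize and condition on the $\xi_i$. Apply the maximal inequality with $r^2=\sum_i\|\xi_i\|_\infty^2$, and then Jensen's inequality.

For part 2, let $\Delta$ be the uniform distance between the empirical and true distribution functions of the $m$ values $U_i(c)$. Then $\|U_i-x_i\|_\infty\le2\Delta+2/m$. The inequality $\Pr(\Delta>s)\le2e^{-2ms^2}$ of [14] gives $\mathbb E\Delta^2\le1/m$.

For part 3, let $S_c=\sum_iU_i(c)$. Jensen's inequality gives $nW\le\mathbb E\max_cS_c$. It then gives $e^{\theta nW}\le me^{n\psi(\theta)}$ for every $\theta>0$. Hence $W\le J^*\le\sqrt{2\log m/(3n)}$.

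For the lower bound we use the moderate deviation principle [5, Section 3.7]: if $s\to\infty$ and $s=o(\sqrt n)$, then $\Pr(S_c\ge s\sqrt{n/3})=e^{-(1+o(1))s^2/2}$. Take $s=(1-\gamma)\sqrt{2\log m}$ with $\gamma\in(0,1)$ fixed. The $m$ sums are independent, so one of them reaches this level with probability tending to 1. The negative part of their maximum has expectation at most $\sqrt n$. Since $\gamma$ is arbitrary,

$$\mathbb E\max_cS_c\ge(1-o(1))\sqrt{2n\log m/3}.$$

Finally, parts 1 and 2 applied to $\xi_i=U_i-x_i$ give $\mathbb E\max_cS_c-nW=O(\sqrt{n\log m/m})$. ∎

### B Proof of Lemma 2

The constraints are satisfied by $t=0$. By linear programming duality,

$$Y=\sup_{v\in H}\sum_{c\in D}p_c\big(1-\max(1-v_c\varphi_c,0)\big).$$

Let $M=1+\kappa^2$ and $G(z)=\min\{\max(1-z,0),M\}$. We claim that $\mathbb E\,G(a\varphi_c)\ge1$ for every real $a$. If $|a|\beta\le\kappa^2$, then $G(a\varphi_c)\ge1-a\varphi_c$, which has mean 1. Otherwise, with probability at least $1/\kappa$ we have $-a\varphi_c\ge\kappa$, and then $G(a\varphi_c)\ge\kappa$. Since $G\ge0$, the claim holds in this case too.

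It follows that

$$Y\le\sup_{v\in H}\sum_{c\in D}p_c\big(\mathbb E\,G(v_c\varphi_c)-G(v_c\varphi_c)\big).$$

Symmetrize, and write $G(z)=\int_0^M\mathbf 1[1-z>s]\,ds$. This gives

$$\mathbb EY\le2\int_0^M\mathbb E\sup_{v\in H}\sum_{c\in D}\sigma_cp_c\,\mathbf 1[1-s-v_c\varphi_c>0]\;ds .$$

Fix $\varphi$ and $s$. The functions $c\mapsto1-s-v_c\varphi_c$ lie in a vector space of dimension at most $d+1$. Their positivity sets therefore have VC dimension at most $d+1$, and by Sauer's lemma there are at most $(m+1)^{d+1}$ of them [6]. Each corresponding vector $(p_c\mathbf 1[\,\cdot\,])_{c\in D}$ has norm at most $k^{-1/2}$. The maximal inequality bounds the integrand by $\sqrt{2(d+1)\log(m+1)/k}$, which proves the lemma. ∎
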